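\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\SDP}{\mathrm{SDP}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\KK}{\mathcal{K}}

\title{The computational threshold for community detection\\ in censored hypergraphs with growing hyperedge size}
\author{Claude}
\date{Autonomous unpublished manuscript}

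\begin{document}
\maketitle

\begin{abstract}
Exact recovery asks for the community of every node of a network. In the censored $m$-uniform hypergraph block model with fixed $m$, Yuan, Zhao and Zhao found the information-theoretic threshold and showed that a polynomial-time algorithm attains it. We study efficient recovery for every $m=o(\sqrt n)$, where a second threshold, of Kesten--Stigum type, comes into play. We give a polynomial-time algorithm that succeeds as soon as both thresholds are exceeded, with no loss in either constant. We also prove a matching lower bound: if the Kesten--Stigum ratio $\kappa$ stays below one, polynomials of degree $cnm^{-2}\log(1/\kappa)$ cannot even correlate with the communities. Hence the information-theoretic threshold is efficiently attainable up to an explicit size $m=\log_2\log n+\log_2\log\log n+O(1)$, and a low-degree gap opens beyond that size. Inside the gap we give an algorithm whose running time, for constant $\kappa$, has exponent $n/m^2$ up to a power of $\log m$.
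\end{abstract}

\section{Introduction}

Relational data often record interactions among more than two items, and usually only a small part of the possible interactions is examined. A censored hypergraph describes such data: each group of $m$ nodes is reported as present, absent or missing. The aim of community detection is to infer from these reports a hidden partition of the $n$ nodes. Two questions arise. How much data makes the partition identifiable, and how much does an efficient algorithm need?

For bounded $m$ and exact recovery the two answers agree. Censored graphs were treated in \cite{ABBS14,DGMS21}. Yuan, Zhao and Zhao \cite{YZZ21} obtained the sharp threshold for censored hypergraphs with fixed $m$ and attained it in polynomial time. The threshold for symmetric noise is due to Ahn, Lee and Suh \cite{ALS19}, who let $m$ grow for parity measurements but not for the measurements studied here. For uncensored hypergraphs, thresholds and efficient algorithms are given in \cite{KBG18,CLW18,ZT21,GJ23,DW23}, again for bounded hyperedge size. For the easier task of weak recovery at bounded $m$ and bounded degree, the relevant quantity is the Kesten--Stigum threshold. It was predicted in \cite{ACKZ15} and attained in \cite{PZ21,SZ22,FSZ26}, and its tightness is studied in \cite{GP23,GP24}. It plays no role in exact recovery at bounded $m$, being smaller by a factor of order $\log n$.

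In this paper we let $m$ grow with $n$, and we find that the two answers separate already when $m$ is of order $\log\log n$. We extend the polynomial-time guarantee of \cite{YZZ21} up to the point where the Kesten--Stigum threshold overtakes the information-theoretic one, and we attain the Kesten--Stigum threshold from there on. We prove that no low-degree polynomial does better, and we give a subexponential algorithm below the threshold. The low-degree approach to estimation comes from \cite{HS17,SW22}. Sohn and Wein \cite{SW25} proved a sharp bound for graph block models at degree $n^\delta$; see \cite{FS26} for other planted hypergraph models and \cite{K24} for testing. Our lower bound has the sharp constant and holds up to degree of order $n/m^2$.

\subsection{The censored hypergraph block model}

Throughout, $e$ denotes an $m$-subset of $[n]=\{1,\dots,n\}$. For $\eta\in\{\pm1\}^n$ let $I_\pm(\eta)=\{i:\eta_i=\pm1\}$. Put $\ind_e(\eta)=1$ if $\eta$ is constant on $e$, and $\ind_e(\eta)=0$ otherwise.

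\begin{Definition}[\cite{YZZ21}]
In the model $\mathcal H_m(n,p,q,\alpha)$, the label vector $\sigma$ is uniform on $\{\pm1\}^n$. Given $\sigma$, the entries $A_e\in\{1,0,*\}$ are independent. The law of $A_e$ is $P$ if $\ind_e(\sigma)=1$ and $Q$ otherwise, where
\[P=(\alpha p,\ \alpha(1-p),\ 1-\alpha),\qquad Q=(\alpha q,\ \alpha(1-q),\ 1-\alpha).\]
The symbol $*$ marks a censored entry.
\end{Definition}

The parameters $m$, $\alpha\in(0,1]$ and $p\ne q$ in $(0,1)$ are known and may all depend on $n$. Our standing assumption is that, for a constant $L$,
\begin{equation}\label{standing}
2\le m=o(\sqrt n),\qquad \Big|\log\frac pq\Big|\le L,\qquad \Big|\log\frac{1-p}{1-q}\Big|\le L .
\end{equation}
This contains the setting of \cite{YZZ21}. It also contains the sparse uncensored model, where $\alpha=1$ and $p\asymp q\to0$.

\subsection{Summary of main result}

An estimator $\hat\sigma$ achieves exact recovery if $\PP(\hat\sigma=\pm\sigma)\to1$. For this summary fix $p,q$ and write $\alpha=t\log n/n^{m-1}=o(1)$, where $t$ may depend on $n$. Let
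\[\mathrm H=(\sqrt p-\sqrt q)^2+(\sqrt{1-p}-\sqrt{1-q})^2,\qquad \mathrm{KL}=p\log\frac pq+(1-p)\log\frac{1-p}{1-q},\]
and define
\[I_m=\frac{2^{m-1}(m-1)!}{\mathrm H},\qquad E_m=\frac{2^{m-1}m!\,\log2}{\mathrm{KL}\,\log n},\qquad K_m=\frac{4^{m-1}(m-2)!\,q(1-q)}{(p-q)^2\log n}.\]
Here $I_m$ is the threshold of \cite{YZZ21}. For fixed $m$ both $E_m$ and $K_m$ tend to zero, so region (b) of Table~\ref{tab} is empty and their result is recovered.

\begin{table}[h]
\centering
\caption{\it Regions for exact recovery when $m=o(\sqrt n)$. Each inequality holds with a factor $1+\epsilon$ to spare.}\label{tab}
\medskip
\begin{tabular}{|ll|}
\hline
Region & Exact recovery\\ \hline
(a) $t<\max\{I_m,E_m\}$ & impossible\\
(b) $\max\{I_m,E_m\}<t<K_m$ & possible, but low-degree polynomials fail\\
(c) $t>\max\{I_m,K_m\}$ & possible in polynomial time\\ \hline
\end{tabular}
\end{table}

Proposition~\ref{IT} gives the boundary of region (a) and serves as a benchmark. The main results are Theorems~\ref{lowdeg} and~\ref{poly}, which locate the boundary of region (c), and Theorem~\ref{subexp}, which bounds the time needed in region (b).

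We write $c,C$ for positive constants that may change between lines. They may depend on $L$ and on other quantities declared fixed, but not on $n$ or $m$. The term ``whp'' means with probability $1-o(1)$. We write $x^S=\prod_{i\in S}x_i$, $(a)_j=a(a-1)\cdots(a-j+1)$ and $\sgn(0)=1$. The Hamming distance is $\dist$, the all-one vector is $\one$, and $\Pi=\Id-\one\one^T/n$. Norms are Euclidean or operator norms. The input of an algorithm is the list of nodes and uncensored entries, and its size is denoted by $|A|$. Time is counted in arithmetic operations.

\section{Main Results}

We now return to the general setting \eqref{standing}. Define functions on $\{1,0,*\}$ by $z=P/Q-1$ and $w=\log(P/Q)$, with $z(*)=w(*)=0$. Up to a term free of $\eta$, the log-likelihood is
\[l(\eta)=\sum_e w(A_e)\,\ind_e(\eta).\]
Three divergences appear:
\[D_{1/2}=-2\log\E_Qe^{w/2},\qquad D_1=\E_Pw,\qquad \chi=\E_Qz^2=\E_Pz .\]
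Put $\theta=2^{1-m}$, $N=\theta\binom nm$, $N_1=\theta\binom{n-1}{m-1}$ and $d=N_1D_{1/2}$. The problem is governed by the two ratios
\begin{equation}\label{ratios}
\gamma=\min\Big\{\frac{d}{\log n},\ \frac{ND_1}{n\log2}\Big\},\qquad \kappa=n\binom{n-2}{m-2}\theta^2\chi .
\end{equation}

\subsection{Sharp thresholds for exact recovery}

We first record what is possible with unlimited computation. The proof uses familiar first-moment and change-of-measure arguments. The two terms of $\gamma$ are the analogues of the two obstructions found in \cite{ALS19} for parity measurements.

\begin{Proposition}\label{IT}
If $\limsup\gamma<1$, then $\PP(\hat\sigma=\pm\sigma)\to0$ for every estimator. If $\liminf\gamma>1$, then whp $l(\eta)<l(\sigma)$ for all $\eta\ne\pm\sigma$.
\end{Proposition}

We say that a real function $f(A)$ has \emph{degree at most $\ell$} if it is a sum of functions that each depend on at most $\ell$ entries of $A$. This includes the polynomials of degree $\ell$ in any numerical encoding of the entries.

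\begin{Theorem}\label{lowdeg}
Fix $\epsilon\in(0,1)$. Suppose that $m\to\infty$ and $e^{-m}\le\kappa\le1-\epsilon$. There are $c,C>0$, depending only on $\epsilon$ and $L$, such that for large $n$ every $f$ of degree at most
\[\ell\le c\,\frac{n}{m^2}\log\frac1\kappa\]
satisfies
\[\big(\E[f(A)\sigma_1\sigma_2]\big)^2\le\frac Cn\,\E f(A)^2 .\]
\end{Theorem}

If $\liminf\gamma>1$ and $\kappa\le1$, the hypotheses $m\to\infty$ and $\kappa\ge e^{-m}$ hold automatically, by \eqref{kappalow} below. In that case the maximum likelihood estimator gives a $\pm1$-valued function $f=\hat\sigma_1\hat\sigma_2$ with $\E[f\sigma_1\sigma_2]\to1$. So Theorem~\ref{lowdeg} separates low-degree estimators from general ones. The statement is unconditional. For algorithms outside this class it is evidence of hardness and not a proof.

\subsection{Efficient algorithm for exact recovery}

The algorithm of \cite{YZZ21} spends a vanishing part of the data on an initial estimate and the rest on one likelihood vote. This scheme meets two difficulties when $m$ grows. When $\gamma$ and $\kappa$ are both near one, each stage needs almost all of the data. Moreover, the likelihood vote has its full strength only if the fraction of wrong labels is $o(1/m)$, whereas near $\kappa=1$ our first estimate is only slightly better than a guess. We therefore insert a soft vote between the two stages. We analyze both votes uniformly over their inputs, so the data need not be split.

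For $x\in\{\pm1\}^n$ and $0<\tau\le1/4$, put $u=\Pi x$ and
\[\phi_{i,e}=\prod_{j\in e\setminus\{i\}}(1+\tau u_j)-\prod_{j\in e\setminus\{i\}}(1-\tau u_j),\qquad \mathsf{Soft}_\tau(x)_i=\sgn\sum_{e\ni i}z(A_e)\phi_{i,e}.\]
This is modelled on one step of belief propagation. The likelihood vote is $\mathsf{Hard}(\eta)_i=\sgn V_i(\eta)$, where
\[V_i(\eta)=\sum_{e\ni i}w(A_e)\Big(\ind[e\setminus\{i\}\subset I_+(\eta)]-\ind[e\setminus\{i\}\subset I_-(\eta)]\Big).\]

\medskip
\noindent\textbf{Algorithm 1} (semidefinite relaxation plus refinement).
\begin{description}
\item[Step 1: relaxation.] Let $W_{ij}=\sum_{e\ni i,j}z(A_e)$ for $i\neq j$ and $W_{ii}=0$. Let $M=\Pi W\Pi/s$ with $s=\sqrt\kappa/\theta$. Find $\widehat Y$ that maximizes $\langle M,Y\rangle$, up to an additive error $1$, subject to $Y\succeq0$ and $Y_{ii}=1$ for all $i$. Let $\mathcal X$ consist of the vectors $\pm(\sgn(\widehat Y_{ik}-\widehat Y_{ij}))_{k\in[n]}$ for $i,j\in[n]$.
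\item[Step 2: refinement.] For every $x\in\mathcal X$ and every $\tau=2^{-j}$ with $2\le j\le\log n$, compute $\mathsf{Soft}_\tau(x)$ and then apply $\mathsf{Hard}$ to it $\lceil\log_2n\rceil$ times.
\item[Step 3: selection.] Among the resulting vectors, output one with the largest value of $l$.
\end{description}

Censored entries contribute to none of the sums, so the running time is polynomial in $|A|$.

\begin{Theorem}\label{poly}
If $\liminf\gamma>1$ and $\liminf\kappa>1$, then Algorithm 1 achieves exact recovery.
\end{Theorem}

In the setting of Section 1.2 we have $D_{1/2}\sim\alpha\mathrm H$, $D_1=\alpha\mathrm{KL}$ and $\chi=\alpha(p-q)^2/(q(1-q))$. Hence $\gamma\sim t/\max\{I_m,E_m\}$ and $\kappa\sim t/K_m$. Since $E_m/I_m\asymp m/\log n$ and $E_m/K_m\asymp m^22^{-m}$, we always have $E_m=o(\max\{I_m,K_m\})$. The three results above thus give Table~\ref{tab} and the following dichotomy.

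\begin{Corollary}
In the setting of Section 1.2, let
\[R=\frac{K_m}{I_m}=\frac{2^{m-1}}{m-1}\cdot\frac{q(1-q)\,\mathrm H}{(p-q)^2\log n}.\]
If $\limsup R\le1$, then $I_m$ is the information-theoretic threshold and Algorithm 1 attains it. If $\liminf R>1$, then $\liminf K_m/\max\{I_m,E_m\}>1$, so region (b) is not empty, and Algorithm 1 attains its upper boundary $K_m$.
\end{Corollary}

The equation $R=1$ corresponds to $m=\log_2\log n+\log_2\log\log n+O(1)$.

\subsection{Spectral algorithm below the computational threshold}

Next we ask how much time suffices when $\kappa<1$. We replace Step 1 by an eigenvector computation for a matrix indexed by sets. Such Kikuchi matrices, and the rounding that we use, were introduced for tensor PCA in \cite{WAM19,H20}. The algorithm is described in Section~\ref{sec:subexp}.

\begin{Theorem}\label{subexp}
If $\liminf\gamma>1$ and $\kappa\le2$, then exact recovery can be achieved in time
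\[|A|^{O(1)}\exp\Big(O\Big(\frac{n\log m}{m^2}\,\log^2\frac{\log m}{\kappa}\Big)\Big).\]
\end{Theorem}

For $m^{-O(1)}\le\kappa\le1-\epsilon$, this exponent equals the degree in Theorem~\ref{lowdeg} up to a power of $\log m$. For smaller $\kappa$ they differ by a further factor $\log(1/\kappa)$, which we do not remove. Note also that $|A|\ge 2^m$ whp when $\liminf\gamma>1$. So for $m\ge n^{1/3}\log n$ and constant $\kappa<1$, the time in Theorem~\ref{subexp} is polynomial in the very large input. Theorem~\ref{lowdeg} should be read as evidence against polynomial time when its degree is much larger than $\log|A|$, for instance when $m\le n^{1/3-\epsilon}$ and $p,q$ are fixed.

\section{Proof of Proposition \ref{IT}}

We begin with facts used in all later sections. We have
\[D_1=\E_Q[(1+z)\log(1+z)-z],\quad -\E_Qw=\E_Q[z-\log(1+z)],\quad 1-e^{-D_{1/2}/2}=\tfrac12\E_Q(\sqrt{1+z}-1)^2.\]
Since $|w|\le L$, each integrand is comparable to $z^2$, and $D_{1/2}\le L$. Hence, under both $P$ and $Q$,
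\begin{equation}\label{comp}
D_{1/2}\asymp D_1\asymp\chi\le C,\qquad |\E w|+\E w^2+\E z^2\le C\chi .
\end{equation}
In particular $\kappa\asymp m\theta d$, so
\begin{equation}\label{kappalow}
\gamma\ge1\quad\Longrightarrow\quad\kappa\ge c\,m2^{-m}\log n .
\end{equation}

\begin{Lemma}\label{sampling}
Fix $C_0$. Let $a_1,\dots,a_k\in[0,C_0]$ have mean $\bar a\ge1/C_0$, and let $F$ be a uniform $r$-subset of $[k]$, where $r^2=o(k)$. Then $\E\prod_{j\in F}a_j=(1+O(r^2/k))\,\bar a^r$.
\end{Lemma}
\begin{proof}
The number $(k)_r(k\bar a)^{-r}\,\E\prod_{j\in F}a_j$ is the probability that $r$ independent draws with weights $a_j$ are distinct. It lies in $[1-C_0^2r^2/k,1]$. Also $(k)_r=(1-O(r^2/k))k^r$.
\end{proof}

Choose $\varpi_n\to\infty$ with $\varpi_n\le\log n$ and $m\varpi_n=o(\sqrt n)$. Call $\sigma$ \emph{balanced} if $|\sum_i\sigma_i|\le\varpi_n\sqrt n$. This holds whp, and then $I_\pm=I_\pm(\sigma)$ have size $n/2+o(n/m)$. Except in Section~\ref{sec:low}, we condition on a balanced $\sigma$, and all estimates are uniform in it. By Lemma~\ref{sampling},
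\begin{equation}\label{binom}
\binom{n/2+o(n/m)}{m-j}\sim2^{j-m}\binom{n-j}{m-j},\qquad j=0,1,2 .
\end{equation}
In particular $l(\sigma)$ has mean $(1+o(1))ND_1$ and variance $O(ND_1)$. To prove that a probability converges, it is enough to do so along a further subsequence of any subsequence. We use this freely.

\medskip
\noindent\emph{Impossibility.} Let $\gamma\le1-\epsilon$ with $0<\epsilon<1$. Suppose first that $ND_1\le(1-\epsilon)n\log2$. Then whp $l(\sigma)\le T:=(1-\epsilon/2)n\log2$. Given $\sigma=\eta$, the data have density $e^{l(\eta)}$ with respect to the product $\mathbb Q$ of copies of $Q$. Therefore, averaging over $\sigma$,
\[\PP(\hat\sigma=\pm\sigma)\le o(1)+2^{-n}e^T\sum_\eta\mathbb Q(\hat\sigma=\pm\eta)=o(1).\]

Otherwise $d\le(1-\epsilon)\log n$ and $ND_1\ge cn$, so $m=nd/(ND_{1/2})=O(\log n)$. Fix $S\subset I_+$ of size $\lceil n^{1-\epsilon/2}\rceil$. Fix $U_+\subset I_+\setminus S$ and $U_-\subset I_-$ of a common size $n/2-O(|S|)$. For $i\in S$ let $\sigma^{[i]}$ be $\sigma$ with coordinate $i$ flipped. Write $l(\sigma^{[i]})-l(\sigma)=X_i+X_i'$, where
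\[X_i=\sum_{F\subset U_-}w(A_{F\cup\{i\}})-\sum_{F\subset U_+}w(A_{F\cup\{i\}}),\qquad |F|=m-1 .\]
The $X_i$ are independent of each other and of the family $(X_i')$. Each $X_i'$ has $O(N_1mn^{-\epsilon/2})$ terms, so $\E X_i'^2=o(1)$ by \eqref{comp}.

We have $\E e^{X_i/2}=e^{-(1+o(1))d}$. After tilting by $e^{X_i/2}$, all entries in $X_i$ are independent with law proportional to $\sqrt{PQ}$. Then $X_i$ is symmetric with variance $O(\log n)$, so it lies in $[0,C\sqrt{\log n}]$ with tilted probability at least $1/4$. It follows that $\PP(X_i\ge0)\ge n^{-1+\epsilon-o(1)}$. Hence the number of $i\in S$ with $X_i\ge0$ and $X_i'\ge-1$ tends to infinity in probability. So the posterior probability $\pi(\sigma\mid A)$ tends to zero in probability. The claim follows, because $\PP(\hat\sigma=\pm\sigma)\le\PP(\pi(\sigma\mid A)>\delta)+2\delta$ for every $\delta>0$.

\medskip
\noindent\emph{Achievability.} Let $\gamma\ge1+\epsilon$, and fix $\delta\in(0,1/4)$ with $(1-3\delta)(1+\epsilon)>1$. Let $\eta$ differ from $\sigma$ at $a$ nodes of $I_+$ and $b$ nodes of $I_-$. By symmetry assume $1\le k=a+b\le n/2$ and $a\ge b$. Let $\Delta$ be the number of $e$ with $\ind_e(\eta)\ne\ind_e(\sigma)$. Since $\E_Qe^{w/2}=\E_Pe^{-w/2}=e^{-D_{1/2}/2}$,
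\begin{equation}\label{bhat}
\PP(l(\eta)\ge l(\sigma))\le e^{-\Delta D_{1/2}/2}.
\end{equation}

Suppose $k\le\delta n/m$. Count the sets made of one flipped node and $m-1$ unflipped nodes from a single community. By Lemma~\ref{sampling} this gives $\Delta\ge2kN_1(1-3\delta)$. These $\eta$ contribute at most $\sum_{k\ge1}n^ke^{-(1-3\delta)kd}=o(1)$.

Suppose $k>\delta n/m$. If a subset of $[n]$ is cut into two parts of size at least $\delta n/(2m)$, then a uniform $m$-subset of it meets both parts with probability at least $1-(1-\delta/(2m))^{m-1}\ge1-e^{-\delta/4}$. If $a\le3n/8$, apply this to $I_+$ cut by $\eta$. Otherwise apply it to $I_-(\eta)$ cut by $\sigma$, whose two parts have size at least $n/3$. In both cases $\Delta\ge cN$. Since $ND_{1/2}\ge cn$, there is a fixed $\delta'\in(0,1/2)$ such that the vectors with $k\le\delta'n$ contribute $o(1)$. If $m$ is bounded, then $ND_{1/2}=nd/m\gg n$, and \eqref{bhat} handles all other vectors too.

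There remains the case $m\to\infty$ and $k>\delta'n$. If $a-b>\delta'n/3$, then $|I_-(\eta)|\ge(1/2+\delta'/4)n$. Thus $\Delta\gg N$ and \eqref{bhat} is $o(2^{-n})$. If $a-b\le\delta'n/3$, each of the four sets $I_\pm\cap I_\pm(\eta)$ has size at most $(1/2-\delta'/4)n$. Then only $o(N)$ sets $e$ have $\ind_e(\eta)=\ind_e(\sigma)=1$, so $\E e^{l(\eta)}=(1+\chi)^{o(N)}=e^{o(ND_1)}$. Hence
\[\PP\big(l(\eta)\ge(1-\delta)ND_1\big)\le e^{-(1-\delta-o(1))ND_1}=o(2^{-n}).\]
By Chebyshev's inequality $l(\sigma)>(1-\delta)ND_1$ whp, and a union bound finishes the proof. \qed

\section{Proof of Theorem \ref{lowdeg}}\label{sec:low}

In this section $\sigma$ is uniform on $\{\pm1\}^n$. As in \cite{SW25}, we bound $\E f^2$ from below by Bessel's inequality. We then expand $\E[f\sigma_1\sigma_2]$ by a discrete integration by parts in which each node is used at most once. This restriction keeps the coefficients exponential in the number of independent cycles, which is what allows the large degree.

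\medskip
\noindent\emph{Step 1: Bessel's inequality.} For real numbers $g=(g_e)$, let $F(g)$ be the integral of $f$ against the product of the signed measures $Q+g_e(P-Q)$. This is a multilinear polynomial of degree at most $\ell$. For $x\in\mathbb R^n$ put
\[g_e(x)=\theta\sum_{S\subset e,\ |S|\text{ even}}x^S,\]
so that $g_e(\sigma)=\ind_e(\sigma)$. For a family $\beta$ of $m$-sets let $F_\beta(x)=(\partial^\beta F)(g(x))$. Then $F_\emptyset(\sigma)=\E[f\mid\sigma]$, and $F_\beta=0$ when $|\beta|>\ell$.

Let $P_e\in\{P,Q\}$ be the law of $A_e$ given $\sigma$, and let $y_e=((P-Q)/P_e)(A_e)$. Given $\sigma$, the $y_e$ are independent and centered, with variance at most $\chi(1+e^L\ind_e(\sigma))$. Also $\E[f\prod_{e\in\beta}y_e\mid\sigma]=F_\beta(\sigma)$. Bessel's inequality gives
\begin{equation}\label{bessel}
\E f^2\ge\sum_\beta\E\frac{F_\beta(\sigma)^2}{v_\beta},\qquad v_\beta=\prod_{e\in\beta}\chi\big(1+e^L\ind_e(\sigma)\big).
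\end{equation}

\noindent\emph{Step 2: integration by parts.} Let $i\in O\subset[n]$, and let $\sigma'$ be $\sigma$ with coordinate $i$ replaced by $0$. Then $\E[\sigma^OF_\beta(\sigma')]=0$. Expanding the multilinear polynomial $\partial^\beta F$ around $g(\sigma)$ yields
\begin{equation}\label{ibp}
\E[\sigma^OF_\beta(\sigma)]=-\sum_{\beta'}(-\theta)^{|\beta'|}\sum_{(S_e)_{e\in\beta'}}\E\Big[\sigma^O\prod_{e\in\beta'}\sigma^{S_e}\,F_{\beta\cup\beta'}(\sigma)\Big].
\end{equation}
Here $\beta'$ ranges over the nonempty families of $m$-sets that contain $i$ and are not in $\beta$. Each $S_e$ ranges over the even subsets of $e$ that contain $i$. Every term on the right has the same form as the left side, with $O$ replaced by its symmetric difference with the sets $S_e$.

Start from $O=\{1,2\}$ and $\beta=\emptyset$, with all nodes unused. As long as $O$ contains an unused node, take the smallest one, mark it as used, and apply \eqref{ibp} at it. Call a complete sequence of choices of $\beta'$ and $(S_e)$ a \emph{run}. A run has at most $n$ steps. If $r(\beta)$ is the number of runs whose final family is $\beta$, then
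\[|\E[f\sigma_1\sigma_2]|\le\sum_{1\le|\beta|\le\ell}\theta^{|\beta|}r(\beta)\,\E|F_\beta(\sigma)| .\]
By the Cauchy--Schwarz inequality and \eqref{bessel}, it suffices to prove
\begin{equation}\label{Sigma}
\Sigma:=\sum_{1\le|\beta|\le\ell}\theta^{2|\beta|}r(\beta)^2\,\E v_\beta\le C/n .
\end{equation}

\noindent\emph{Step 3: the number of runs.} Put $e_0=S_{e_0}=\{1,2\}$. Let $\mathcal G$ be the bipartite incidence graph between $\beta\cup\{e_0\}$ and the nodes covered by it. Let $\mathcal C$ be its $2$-core, that is, its largest subgraph of minimum degree at least two.

A run ending in $\beta$ defines the subgraph $\mathcal G'$ formed by the edges $(e,i)$ with $i\in S_e$. This subgraph is connected, since each new set $S_e$ contains a node of the current $O$. Its minimum degree is at least two. Indeed $|S_e|\ge2$; a used node lies in a set chosen before its step and in a set chosen at its step; and an unused node is outside the final $O$, so it has even degree. Thus $\mathcal G'\subset\mathcal C$. Consequently, if $r(\beta)>0$, then $\mathcal G$ and $\mathcal C$ are connected, and $\mathcal C$ contains $e_0$, the nodes $1,2$ and every member of $\beta$. Consider only such $\beta$, and put
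\[\ex(\beta)=\sum_{v\in\mathcal C}(\deg_{\mathcal C}v-2).\]
The cycle space of $\mathcal G$ has dimension $1+\ex(\beta)/2$.

If $\ex(\beta)=0$, then $\mathcal C$ is a cycle and $\mathcal G'=\mathcal C$. Otherwise $\mathcal G'$, having no vertex of degree one, is determined by its edges at the vertices with $\deg_{\mathcal C}\ge3$. There are at most $3\ex(\beta)$ edges of $\mathcal C$ at such vertices. So there are at most $8^{\ex(\beta)}$ possible graphs $\mathcal G'$.

Given $\mathcal G'$, all sets $S_e$ are known, and only the families $\beta'$ remain to be chosen. Consider the step at a node of degree $j$ in $\mathcal C$. At least one neighbor of this node has already appeared, so there are at most $2^{j-1}-1\le3^{j-2}$ choices. No node is used twice, so along every run the product of the numbers of choices is at most $3^{\ex(\beta)}$. A decision tree with this property has at most $3^{\ex(\beta)}$ complete runs, since uniformly random choices produce each of them with probability at least $3^{-\ex(\beta)}$. Therefore
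\[r(\beta)\le24^{\ex(\beta)}.\]

For $\beta'\subset\beta$, the probability that $\sigma$ is constant on every member of $\beta'$ equals $\theta^{|\beta'|}2^{j}$, where $j\le1+\ex(\beta)/2$ is the dimension of the cycle space of the incidence graph of $\beta'$. Expanding the product $v_\beta$ gives $\E v_\beta\le2^{1+\ex(\beta)/2}(\chi(1+e^L\theta))^{|\beta|}$. Since $\theta\to0$ and $\kappa\le1-\epsilon$, we have $\kappa(1+e^L\theta)\le\sqrt\kappa$ for large $n$. With $B=1000>24^2\sqrt2$ we obtain
\begin{equation}\label{Sigma2}
\Sigma\le2\sum_\beta\bigg(\frac{\sqrt\kappa}{n\binom{n-2}{m-2}}\bigg)^{|\beta|}B^{\ex(\beta)}.
\end{equation}

\noindent\emph{Step 4: the number of families.} Order $\beta$ as $e_1,\dots,e_k$, in one of $k!$ ways. Let $e_j$ have $2+a_j$ neighbors in $\mathcal C$, and order them in one of $(2+a_j)!$ ways. Concatenating these lists gives a word over $[n]$ of length $h=2k+a$, where $a=\sum_ja_j$. The letters $1$ and $2$ occur at least once, and no other letter occurs exactly once. Given the word and the $a_j$, the number of possible sets $e_j$ is at most
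\[\binom{n-2-a_j}{m-2-a_j}\le\binom{n-2}{m-2}\Big(\frac mn\Big)^{a_j}.\]
Give a letter that occurs $i\ge1$ times the weight $B^{i-1}$ if it is $1$ or $2$, and $B^{i-2}$ otherwise. Then $B^{\ex(\beta)}$ is $B^a$ times the product of the weights. For every $x>0$, the total weight of the words of length $h$ satisfies
\[\Omega_h\le\frac{h!}{x^h}\Big(\sum_{i\ge1}\frac{B^{i-1}x^i}{i!}\Big)^2\Big(1+\sum_{i\ge2}\frac{B^{i-2}x^i}{i!}\Big)^{n}\le\frac{h!}{x^h}\,x^2e^{2Bx}\exp\Big(\frac{nx^2}2e^{Bx}\Big).\]
We take the constant $c$ of the theorem to be at most $1$. Then $h\le\ell m\le n$, because $\log(1/\kappa)\le m$. The choice $x=\sqrt{h/n}\le1$ and Stirling's formula give
\[\Omega_h\le\frac{Ch^{3/2}}n\Big(\frac{hn}e\Big)^{h/2}e^{Ch\sqrt{h/n}}.\]
Use $(2+a_j)!\ge2\,a_j!$, $k!\ge(k/e)^k$ and $(h/2k)^k\le e^{a/2}$. The families with given $k$ and $a$ then contribute to \eqref{Sigma2} at most
\[\frac2{k!}\Big(\frac{\sqrt\kappa}{2n}\Big)^k\frac{(Bmk/n)^a}{a!}\,\Omega_h\le\frac{Ch^{3/2}}n\,\kappa^{k/2}\,\frac{(Bmk\sqrt{h/n})^a}{a!}\,e^{Ch\sqrt{h/n}}.\]
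Put $y=\ell m^2/n$. Since $h/n\le\min\{1,y\}$ and $km^2/n\le y$, we have
\[h\sqrt{h/n}\le2k\sqrt y+a,\qquad mk\sqrt{h/n}\le k\sqrt{2y}+\sqrt{yka},\qquad h^{3/2}\le(2k)^{3/2}e^a.\]
So the contribution is at most
\[\frac{Ck^{3/2}}n\,\kappa^{k/2}e^{Ck\sqrt y}\;\frac{(Ck\sqrt y)^a+(Cyka)^{a/2}}{a!}.\]
For $b\ge0$, the bound $a^a\le e^aa!$ and the Cauchy--Schwarz inequality give $\sum_{a\ge0}(ba)^{a/2}/a!\le\sqrt2\,e^{eb}$. Summing over $a$, we find an absolute constant $C_1$ with
\[\Sigma\le\frac Cn\sum_{k\ge1}k^{3/2}\kappa^{k/2}e^{C_1k(\sqrt y+y)}.\]
Finally $y\le c\log(1/\kappa)$ and $\log(1/\kappa)\ge\epsilon$, so $\sqrt y+y\le(\sqrt{c/\epsilon}+c)\log(1/\kappa)$. If $c$ is small, the last sum is at most $\sum_kk^{3/2}(1-\epsilon)^{k/4}$. This proves \eqref{Sigma}. \qed

\section{Proof of Theorem \ref{poly}}

We first show that Steps 2 and 3 turn any vector correlated with $\sigma$ into $\pm\sigma$. We then show that Step 1 supplies such a vector.

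\subsection{The refinement}

\begin{Lemma}\label{soft}
Fix $\tau\in(0,1/4]$, put $G=(1+\tau^2)^m$, and suppose $\kappa G/m^2\to\infty$. There is $k_0=o(n/m)$ such that whp $\dist(\mathsf{Soft}_\tau(x),\sigma)\le k_0$ for all $x\in\{\pm1\}^n$ with $\langle x,\sigma\rangle\ge2\tau n$.
\end{Lemma}
\begin{proof}
Fix such an $x$. The vector $u=\Pi x$ satisfies $|u_j|\le2$, $\sum_ju_j=0$, $\sum_ju_j^2\le n$ and $\langle u,\sigma\rangle\ge(2\tau-o(1))n$. So for each $i$, the mean of $\sigma_iu_j$ over the other nodes $j$ in the community of $i$ is at least $\tau$. We have $\E z(A_e)=\chi\ind_e(\sigma)$. Lemma~\ref{sampling} and \eqref{binom} give
\[\E\sum_{e\ni i}z(A_e)\sigma_i\phi_{i,e}\ge\chi N_1\big[(1-o(1))(1+\tau^2)^{m-1}-(1+o(1))(1-\tau^2)^{m-1}\big]\ge c\chi N_1G .\]
Fix $T\subset[n]$ with $|T|\le n/m$. Let $X=\sum_ec_ez(A_e)$, where $c_e=\sum_{i\in T\cap e}\sigma_i\phi_{i,e}$. Then $\E X\ge c\chi N_1G|T|$.

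Let $\Phi_e=\prod_{j\in e}(1+\tau u_j)^2+\prod_{j\in e}(1-\tau u_j)^2$, so that $\phi_{i,e}^2\le4\Phi_e$. The mean of $(1\pm\tau u_j)^2$ over all but one or two nodes is at most $1+\tau^2+O(1/n)$. By Lemma~\ref{sampling}, the average of $\Phi_e$ over the sets containing one or two given nodes is at most $CG$. Hence
\[\sum_ec_e^2\le4\sum_{i,j\in T}\sum_{e\ni i,j}\Phi_e\le CG|T|\binom{n-1}{m-1}\Big(1+\frac{m|T|}n\Big)\le\frac{CN_1G|T|}\theta .\]
Also $|c_e|\le m(3/2)^m\le C/\theta$. Take $\lambda=c'\theta$ with $c'$ small, and use $e^{-b}\le1-b+b^2$ for $|b|\le1$. Since $\theta\chi N_1\ge\kappa/m$, we get a constant $c_1>0$ with
\[\PP(X\le0)\le\exp\Big(-\lambda\E X+C\lambda^2\chi\sum_ec_e^2\Big)\le\exp(-c_1\kappa G|T|/m).\]
Let $k_0=\lceil2mn/(c_1\kappa G)\rceil$, which is $o(n/m)$. For $|T|=k_0$ the bound is at most $e^{-2n}$, and there are at most $4^n$ pairs $(x,T)$. So whp $X>0$ for all of them. If $\mathsf{Soft}_\tau(x)$ were wrong at every node of such a set $T$, we would have $X\le0$.
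\end{proof}

The next lemma is a contraction property of the likelihood vote. For fixed $m$, a property of this kind underlies the method of \cite{WPWWS23}.

\begin{Lemma}\label{hard}
Suppose $\liminf d/\log n>1$ and $k_0=o(n/m)$. Then whp $\dist(\mathsf{Hard}(\eta),\sigma)\le\dist(\eta,\sigma)/2$ for all $\eta$ with $\dist(\eta,\sigma)\le k_0$.
\end{Lemma}
\begin{proof}
By \eqref{binom}, $\E e^{-\sigma_iV_i(\sigma)/2}=e^{-(1+o(1))d}$. So for a small fixed $\delta>0$, whp
\begin{equation}\label{margin}
\sigma_iV_i(\sigma)\ge\delta d\quad\text{for all }i.
\end{equation}
This settles the case $\eta=\sigma$. Now let $\eta$ differ from $\sigma$ on a set $S$ of size $k\in[1,k_0]$, and let $|T|=\lceil k/2\rceil$. Write
\[X=\sum_{i\in T}\sigma_i\big(V_i(\sigma)-V_i(\eta)\big)=\sum_ec_ew(A_e),\qquad |c_e|\le2|e\cap T| .\]
Put $\lambda=7/\delta$. By \eqref{comp} and $|w|\le L$, there is a constant $b\ge2$ with $\log\E e^{\lambda c_ew(A_e)}\le C\chi b^{|e\cap T|}$.

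If $c_e\ne0$, then $e=F\cup\{i\}$, where $i\in T$, the set $F$ meets $S$, and $F\subset U\setminus\{i\}$ for one of the four sets $U=I_\pm(\sigma),I_\pm(\eta)$. Each $U$ has size $n/2+o(n/m)$, and so has at most $2N_1$ subsets of size $m-1$. For a uniform $(m-1)$-subset $F$ of $U\setminus\{i\}$, let $\xi=|F\cap(S\cup T)|$. Then $\E\binom\xi j\le(Cmk/n)^j/j!$, and therefore
\[\E\big[b^{|F\cap T|}\,\ind[F\cap S\ne\emptyset]\big]\le2\,\E[b^\xi-1]\le2(e^{Cbmk/n}-1)=o(1).\]
Summing over $i$ and $U$ gives $\log\E e^{\lambda X}\le o(\chi N_1|T|)=o(d|T|)$, uniformly in $S$ and $T$. Hence $\PP(X\ge\delta d|T|)\le e^{-6d|T|}\le n^{-3k}$.

There are at most $n^{2k}$ pairs $(S,T)$ for each $k$. So whp $X<\delta d|T|$ for all pairs. By \eqref{margin}, $\mathsf{Hard}(\eta)$ then cannot be wrong at $\lceil k/2\rceil$ nodes.
\end{proof}

\begin{Proposition}\label{refine}
Fix $\rho\in(0,1/2]$. Suppose $\liminf\gamma>1$ and $\kappa\ge e^{-\rho^2m/32}$. Then whp Steps 2 and 3 return $\pm\sigma$ from every list $\mathcal X$ that contains a vector $x$ with $\langle x,\sigma\rangle\ge\rho n$.
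\end{Proposition}
\begin{proof}
Let $\tau$ be the power of two in $(\rho/4,\rho/2]$. Then $\log(1+\tau^2)\ge3\rho^2/64$. So $\kappa(1+\tau^2)^m/m^2\to\infty$ if $m\to\infty$. If $m$ is bounded, the same holds by \eqref{kappalow}. By Lemmas~\ref{soft} and~\ref{hard}, Step 2 produces $\sigma$ from $(x,\tau)$. By Proposition~\ref{IT}, Step 3 selects $\pm\sigma$.
\end{proof}

\subsection{The semidefinite relaxation}

Let $\mathcal E=\{Y\succeq0:Y_{ii}=1\text{ for all }i\}$. For a symmetric matrix $X$ let
\[\SDP(X)=\max_{Y\in\mathcal E}\langle X,Y\rangle,\qquad \mathrm{osc}(X)=\SDP(X)+\SDP(-X)\ge0.\]
Note that $|\langle X,Y\rangle|\le n\|X\|$ for $Y\in\mathcal E$. Let $\Gamma$ be a GOE matrix, with variance $1/n$ off the diagonal and $2/n$ on it. It is classical that $\|\Gamma\|\to2$ in $L^2$. We use the following theorem of Montanari and Sen.

\begin{Lemma}[{\cite[Theorem 5(b)]{MS16}}]\label{MS}
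For each fixed $\lambda>1$ there is $\Delta(\lambda)>0$ such that whp $\SDP(\lambda\one\one^T/n+\Gamma)\ge(2+\Delta(\lambda))n$.
\end{Lemma}

The entries in a row of $W$ are correlated, and the projection $\Pi$ in Step 1 removes the resulting noise along $\one$. The next lemma shows that projecting costs nothing.

\begin{Lemma}\label{proj}
For fixed $\lambda>1$, we have $\E\,\SDP\big(\Pi(\lambda\sigma\sigma^T/n+\Gamma)\Pi\big)\ge(2+\Delta(\lambda)-o(1))n$.
\end{Lemma}
\begin{proof}
Conjugate by $\mathrm{diag}(\sigma)$ and then by a uniform permutation. The expectation becomes $\E\,\SDP((\Id-uu^T)X(\Id-uu^T))$, where $X=\lambda\one\one^T/n+\Gamma$ and $u$ is an independent random rearrangement of $\sigma/\sqrt n$. Since $\sigma$ is balanced, $\E uu^T=((1-b)\Id+b\one\one^T)/n$ with $b=o(1)$. Let $Y$ attain $\SDP(X)$. Its value for the projected matrix is
\[\SDP(X)-2u^TXYu+(u^TXu)(u^TYu).\]
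Averaging over $u$ alone gives $|\E_uu^TXYu|\le\|X\|(2+|b|n)$ and $\E_uu^TYu\le2+|b|n$. Also $|u^TXu|\le\|X\|$ and $u^TYu\ge0$. So the last two terms have expectation $o(n)$. Now apply Lemma~\ref{MS}, noting that $|\SDP(X)|/n\le\|X\|$ is uniformly integrable.
\end{proof}

We compare $Z=M-\E M$ with a Gaussian matrix by the rank reduction and Lindeberg scheme of \cite{MS16}. The representation \eqref{anova} below is the one used in \cite{MPT24}.

\begin{Lemma}\label{univ}
Suppose $\kappa\ge1$. Then $\E\,\mathrm{osc}(Z)=O(n)$. If also $m\to\infty$, then for every deterministic symmetric $M_0$ with $\|M_0\|=O(1)$,
\[\SDP(M_0+Z)=\E\,\SDP(M_0+\Pi\Gamma\Pi)+o_{\PP}(n).\]
\end{Lemma}
\begin{proof}
Let $B_e$ be the adjacency matrix of the complete graph on $e$. Then $Z=\sum_e\xi_e\Pi B_e\Pi$ with $\xi_e=(z(A_e)-\E z(A_e))/s$. Define $Z'$ in the same way from independent variables $\xi_e'\sim N(0,\chi/s^2)$. We will use
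\begin{equation}\label{basic}
|\langle\Pi B_e\Pi,Y\rangle|\le4m^2\ \ (Y\in\mathcal E),\qquad \binom nm\frac\chi{s^2}=\frac{n-1}{m(m-1)},\qquad \frac1s\le\theta .
\end{equation}

\emph{The Gaussian matrix.} Two off-diagonal entries of $\sum_e\xi_e'B_e$ whose indices cover $r$ nodes have covariance $c_r=\binom{n-r}{m-r}\chi/s^2$. Here $c_2=1/n$ and $0\le c_4\le c_3\le m/n^2$. So these entries have the same joint law as
\begin{equation}\label{anova}
\sqrt{n(c_2-2c_3+c_4)}\;\Gamma_{ij}+\sqrt{c_3-c_4}\,(g_i+g_j)+\sqrt{c_4}\,g_0,
\end{equation}
where $g_0,\dots,g_n$ are standard Gaussians, independent of each other and of $\Gamma$. Extending \eqref{anova} to $i=j$ adds a diagonal matrix of expected norm $o(1)$. Conjugation by $\Pi$ then removes the last two terms. Thus we can couple so that $\E\|Z'-\Pi\Gamma\Pi\|=o(1)$.

\emph{Reduction to a finite set.} Fix $\delta\in(0,1/4]$. Choose an integer $k$, a finite subset $\mathcal N$ of the unit sphere of $\mathbb R^k$, and a measurable $\psi:\mathbb R^k\to\mathcal N$ with $\E\langle\psi(g),g\rangle\ge\sqrt{(1-\delta)k}$ for a standard Gaussian $g$. This is possible because $\E\|g\|/\sqrt k\to1$. Let $\mathcal Y\subset\mathcal E$ be the set of Gram matrices of $n$-tuples from $\mathcal N$, and let $\SDP_\delta(X)=\max_{Y\in\mathcal Y}\langle X,Y\rangle$.

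Given $Y\in\mathcal E$, take jointly Gaussian standard vectors $g^{(1)},\dots,g^{(n)}\in\mathbb R^k$ with cross-covariances $Y_{ij}\Id$. The Hermite expansion of $\psi$ gives
\[\E\langle\psi(g^{(i)}),\psi(g^{(j)})\rangle=\sum_{r\ge0}a_rY_{ij}^r,\qquad a_r\ge0,\quad\sum_ra_r=1,\quad a_1\ge1-\delta .\]
Entrywise powers of $Y$ lie in $\mathcal E$ by the Schur product theorem. So $\SDP_\delta(X)\ge a_1\SDP(X)-(1-a_1)\SDP(-X)$, which gives
\begin{equation}\label{finite}
0\le\SDP(X)-\SDP_\delta(X)\le\delta\,\mathrm{osc}(X),\qquad \mathrm{osc}(X)\le2\big(\SDP_\delta(X)+\SDP_\delta(-X)\big).
\end{equation}

\emph{Lindeberg replacement.} Let $b=\delta^{-1}\log|\mathcal N|$ and $\Psi(X)=b^{-1}\log\sum_{Y\in\mathcal Y}e^{b\langle X,Y\rangle}$. Then $0\le\Psi-\SDP_\delta\le\delta n$. For $j=2,3$, the $j$th derivative of $\Psi$ in the direction $\Pi B_e\Pi$ is $b^{j-1}$ times a $j$th cumulant of $\langle\Pi B_e\Pi,Y\rangle$. By \eqref{basic} it is at most $C_\delta m^{2j}$ in absolute value.

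The variables $\xi_e$ and $\xi_e'$ are centered, with third absolute moments at most $C\chi/s^3$. Their variances agree when $\ind_e(\sigma)=0$. For the remaining sets, of which there are at most $2\theta\binom nm$, the variances differ by at most $C\chi/s^2$. Replace the variables one at a time and use Taylor's formula and \eqref{basic}:
\begin{align*}
|\E\,\SDP_\delta(M_0\pm Z)-\E\,\SDP_\delta(M_0\pm Z')|&\le\delta n+C_\delta\binom nm\frac\chi{s^2}\Big(\theta m^4+\frac{m^6}s\Big)\\
&\le\delta n+C_\delta m^4\theta n .
\end{align*}

Take $\delta=1/4$ and $M_0=0$. Since $m^4\theta$ and $\E\|Z'\|$ are bounded, \eqref{finite} gives $\E\,\mathrm{osc}(Z)=O(n)$. If $m\to\infty$, then $m^4\theta\to0$. Using \eqref{finite} again and letting $\delta\to0$ after $n\to\infty$, we get $\E\,\SDP(M_0+Z)=\E\,\SDP(M_0+\Pi\Gamma\Pi)+o(n)$. Finally, the Efron--Stein inequality and \eqref{basic} bound the variance of $\SDP(M_0+Z)$ by $16m^4\sum_e\E\xi_e^2=O(m^2n)=o(n^2)$.
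\end{proof}

\noindent\emph{Proof of Theorem \ref{poly}.} By \eqref{binom}, $\E W_{ij}/s=(\sqrt\kappa/n)(1+\sigma_i\sigma_j+o(1))$ uniformly over $i\ne j$. Hence $\E M$ is within $o(\sqrt\kappa)$ in norm of $\sqrt\kappa\,\Pi\sigma\sigma^T\Pi/n$, and also of $\sqrt\kappa\,\sigma\sigma^T/n$. Passing to a subsequence, we may assume $\sqrt\kappa\to\lambda\in(1,\infty]$.

Suppose $\lambda=\infty$. The choice of $\widehat Y$ and Lemma~\ref{univ} give $\langle\E M,\sigma\sigma^T-\widehat Y\rangle\le\mathrm{osc}(Z)+1=O_{\PP}(n)$. Thus $\sigma^T\widehat Y\sigma=(1-o_{\PP}(1))n^2$.

Suppose $\lambda<\infty$. Then $m\to\infty$ by \eqref{kappalow}. Lemmas~\ref{proj} and~\ref{univ} give $\SDP(M)\ge(2+\Delta(\lambda))n-o_{\PP}(n)$ and $\SDP(Z)\le2n+o_{\PP}(n)$. Therefore
\[\frac\lambda n\,\sigma^T\widehat Y\sigma\ge\langle M,\widehat Y\rangle-\SDP(Z)-o(n)\ge\Delta(\lambda)n-o_{\PP}(n).\]

In both cases there is a constant $\rho\in(0,1/2]$ with $\sigma^T\widehat Y\sigma\ge\rho n^2$ whp. Then some row $y$ of $\widehat Y$ has $|\langle y,\sigma\rangle|\ge\rho n$. Since $y_k=\frac12\int_{-1}^1\sgn(y_k-b)\,db$, for some $b\in[-1,1]$ the vector $x=(\sgn(y_k-b))_k$ has $|\langle x,\sigma\rangle|\ge\rho n$. Raising $b$ to the smallest entry of $y$ that is at least $b$ does not change $x$. So $\pm x\in\mathcal X$, and Proposition~\ref{refine} completes the proof. \qed

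\section{Proof of Theorem \ref{subexp}}\label{sec:subexp}

By \eqref{kappalow} we have $m\to\infty$. Put $J=\lceil2\log(\kappa^{-1}\log m)\rceil$, which tends to infinity. If $J>m/1000$, maximize $l$ by exhaustive search. This succeeds by Proposition~\ref{IT}, and $2^n=\exp(O(nJ^2/m^2))$. Assume from now on that $J\le m/1000$. Then $\kappa\ge e^{-J/2}\ge e^{-m/2000}$. By Proposition~\ref{refine} with $\rho=1/5$, it suffices to find $x\in\{\pm1\}^n$ with $|\langle x,\sigma\rangle|\ge n/5$ and to run Steps 2 and 3 on $\{x,-x\}$.

\medskip
\noindent\emph{The algorithm.} Let $\nu=\lfloor n/2\rfloor$ and $r=\lceil2.1\,\nu J^2/m^2\rceil$. Then $J=o(r)$ and $r\le3\cdot10^{-6}\nu$. Group the nodes into the pairs $\{2i-1,2i\}$, $i\in[\nu]$. The pairing plays the role that $\Pi$ played in Algorithm 1. We use only the sets $e$ that take one node from each of $m$ different pairs. Such a set is described by an $m$-set $\bar e\subset[\nu]$ and signs $(\varepsilon_i)_{i\in\bar e}$, where $\varepsilon_i=1$ if $2i-1\in e$ and $\varepsilon_i=-1$ if $2i\in e$. Define matrices indexed by the $r$-subsets of $[\nu]$:
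\[\KK_e(T,T')=\theta\,\varepsilon^{T\triangle T'}\,\ind[\emptyset\ne T\triangle T'\subset\bar e],\qquad \KK=\sum_ez(A_e)\KK_e .\]
Let $v$ be a unit eigenvector for the largest eigenvalue of $\KK$. Form the $\nu\times\nu$ matrix
\[\varrho_{ij}=\frac1r\sum_{|U|=r-1,\ i,j\notin U}v_{U\cup\{i\}}v_{U\cup\{j\}},\]
which is positive semidefinite with trace one. Let $u$ be its top unit eigenvector. Set $x_{2i-1}=-x_{2i}=\sgn u_i$, and $x_n=1$ if $n$ is odd. Since
\begin{equation}\label{dim}
\log\binom\nu r\le r\log\frac{e\nu}r\le\frac{CnJ^2\log m}{m^2},
\end{equation}
the running time is as claimed. The estimates below leave constant slack, so approximate eigenvectors suffice.

\medskip
\noindent\emph{The mean of $\KK$.} Let $\zeta_i=(\sigma_{2i-1}-\sigma_{2i})/2$ and $\omega_i=(\sigma_{2i-1}+\sigma_{2i})/2$. Let $\mathcal Z$ be the support of $\zeta$ and $\nu'=|\mathcal Z|$. Whp $\nu'=(1/2+o(1))\nu$, and we condition on this too. We have
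\[\ind_e(\sigma)=2^{-m}\prod_{i\in\bar e}(1+\omega_i+\varepsilon_i\zeta_i)+2^{-m}\prod_{i\in\bar e}(1-\omega_i-\varepsilon_i\zeta_i).\]
Let $S=T\triangle T'$ have size $2j$ with $2\le2j\le m$. Summing over the signs gives
\[\E\KK(T,T')=\chi\theta\,\zeta^S\sum_{\bar e\supset S}\Big(\prod_{i\in\bar e\setminus S}(1+\omega_i)+\prod_{i\in\bar e\setminus S}(1-\omega_i)\Big).\]
If $\zeta^S\ne0$, then $\omega$ vanishes on $S$, so the sum depends on $S$ only through $j$. Hence $\E\KK(T,T')=b_j\zeta^S$ with $b_j\ge0$, where we put $b_j=0$ for $2j>m$. Since $\sum_i\omega_i=o(n/m)$, Lemma~\ref{sampling} and \eqref{binom} give
\[b_j\sim\Lambda\frac{(m)_{2j}}{(\nu)_{2j}}\quad(2j\le m),\qquad \Lambda:=\theta^2\chi\binom nm\ge\frac{\kappa n}{m^2}.\]
For $0\le k\le r$ let $\mu_k=\sum_{j\ge1}b_j\binom kj\binom{\nu'-k}j$, and put $\mu=\mu_r$. The vector with entries $\prod_{i\in T}\zeta_i$ is an eigenvector of $\E\KK$ with eigenvalue $\mu$. Keeping only the term $j=J$, we get
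\begin{equation}\label{mu}
\mu\ge\frac{\Lambda}{2(J!)^2}\Big(\frac{(m-2J)^2(r-J)(\nu'-r-J)}{\nu^2}\Big)^J\ge\frac{\Lambda J^{2J}}{2(J!)^2}\ge\frac{c\Lambda e^{2J}}J .
\end{equation}

\noindent\emph{The fluctuation of $\KK$.} Consider the function $y\mapsto\theta\sum_{S\subset\bar e,\,|S|\text{ even}}\varepsilon^Sy^S$ on $\{\pm1\}^\nu$. It takes values in $\{0,1\}$. The matrix $\KK_e+\theta\,\Id$ represents multiplication by this function, compressed to the span of the characters of degree $r$. Hence $\|\KK_e\|\le1$. Summing over the signs cancels the off-diagonal entries of $\sum_e\KK_e^2$, so
\[\chi\Big\|\sum_e\KK_e^2\Big\|=\chi\theta^22^m\sum_{j\ge1}\binom rj\binom{\nu-r}j\binom{\nu-2j}{m-2j}\le\Lambda\sum_{j\ge1}\frac{(m^2r/\nu)^j}{(j!)^2}\le\Lambda e^{2m\sqrt{r/\nu}}\le\Lambda e^{3J}.\]
The matrix Bernstein inequality \cite{T12} states that independent centered symmetric $k\times k$ matrices $X_e$ with $\|X_e\|\le b$ satisfy
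\[\PP\Big(\Big\|\sum_eX_e\Big\|\ge a\Big)\le2k\exp\Big(-\frac{a^2/2}{\|\sum_e\E X_e^2\|+ab/3}\Big).\]
Together with \eqref{comp}, \eqref{dim} and \eqref{mu}, it gives
\[\PP\Big(\|\KK-\E\KK\|\ge\frac\mu{200}\Big)\le2\exp\Big(\frac n{m^2}\Big(CJ^2\log m-\frac{c\kappa e^J}{J^2}\Big)\Big)=o(1),\]
because $\kappa e^{J/2}\ge\log m$ and $J\to\infty$. So whp
\begin{equation}\label{energy}
\langle v,(\E\KK)v\rangle\ge0.99\,\mu .
\end{equation}

\noindent\emph{Rounding.} Let $H(T,T')=\zeta^{T\triangle T'}\,\ind[|T\triangle T'|=2]$ and $h_k=k(\nu'-k)$. We claim that
\begin{equation}\label{compare}
\frac{\E\KK}\mu\preceq\frac34\Id+\frac H{4h_r}.
\end{equation}
Both sides are block diagonal, with blocks indexed by $T\setminus\mathcal Z$. Consider a block with $|T\cap\mathcal Z|=k$. If $k=0$, both $\E\KK$ and $H$ vanish on it. If $k\ge1$, conjugate by the signs $\prod_{i\in T\cap\mathcal Z}\zeta_i$. For $1\le j\le k$, let $\mathsf P_j$ be the transition matrix on $k$-subsets of $\mathcal Z$ that exchanges $j$ uniform elements for $j$ uniform non-elements. The block of $H$ becomes $h_k\mathsf P_1$, and the block of $\E\KK$ becomes $\mu_k$ times a convex combination of the $\mathsf P_j$.

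Take a uniform pair $T_1,T_2$ of $k$-sets that differ by one exchange. Take $T_3$ uniformly among the $k$-sets that differ from each of them by exactly $j$ exchanges. Such sets exist because $\nu'>2k$. By symmetry, $(T_1,T_3)$ and $(T_2,T_3)$ are uniform among the pairs that differ by $j$ exchanges. For any function $g$,
\[(g(T_1)-g(T_2))^2\le2(g(T_1)-g(T_3))^2+2(g(T_2)-g(T_3))^2.\]
Taking expectations gives $\Id-\mathsf P_1\preceq4(\Id-\mathsf P_j)$, that is, $\mathsf P_j\preceq\frac34\Id+\frac14\mathsf P_1$. The matrix on the right is positive semidefinite. Next, $\binom kj\binom{\nu'-k}j/h_k$ is nondecreasing in $k\le\nu'/2$, so $\mu_k/\mu\le h_k/h_r\le1$. These facts prove \eqref{compare}.

By \eqref{energy} and \eqref{compare}, $\langle v,Hv\rangle\ge0.96\,h_r\ge0.95\,r\nu'$. Hence
\[\langle\zeta,\varrho\zeta\rangle=\frac1r\Big(\sum_Tv_T^2\,|T\cap\mathcal Z|+\langle v,Hv\rangle\Big)\ge0.95\,\nu' .\]
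Since $\varrho$ has trace one, its second eigenvalue is at most $0.05$, and so $\langle u,\zeta\rangle^2\ge0.9\,\nu'$. After a global change of sign of $\sigma$, we have $\|u-\zeta/\sqrt{\nu'}\|^2\le1/4$. Thus $\sgn u_i\ne\zeta_i$ for at most $\nu'/4$ indices $i\in\mathcal Z$. It follows that
\[|\langle x,\sigma\rangle|\ge2\Big|\sum_i\zeta_i\sgn u_i\Big|-1\ge\nu'-1\ge n/5,\]
which completes the proof. \qed

\end{document}
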